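\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Nonnegativity over $\mathcal{A}$-convex sets via tangents at a minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P05, 26D15, 90C23}
\keywords{Nonnegativity, Newton simplex, AM/GM inequality, SAGE, SONC,
$\cA$-convexity}

\begin{document}

\begin{abstract}
We consider polynomials whose Newton polytope is a simplex and whose
non-vertex coefficients are negative. Averkov, Ellwanger, Theobald and
de Wolff showed that such a polynomial is nonnegative on an $\cA$-convex
set exactly when it is a sum of polynomials that are nonnegative there and
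have one non-vertex term each. We give a short proof of their theorem
without separation or duality. At a minimizer over a polytope, the
arithmetic-geometric mean inequality produces all summands by one formula,
and a convergent subsequence finishes the proof. The same construction
reduces their univariate result on the constrained SAGE cone to a few lines.
\end{abstract}

\maketitle

\section{Introduction}

In this note, a \emph{polynomial supported on} a finite set
$\cA\subseteq\R^n$ is an expression
\[
  \sum_{\alpha\in\cA}c_\alpha x^\alpha ,\qquad c_\alpha\in\R ,
\]
where $x$ ranges over the nonnegative orthant $\R^n_+$. Exponents need not
be integers, so setting $x_i=\exp(y_i)$ turns these expressions into
signomials. The problem is to certify nonnegativity on a given set
$X\subseteq\R^n_+$.

For sparse polynomials, a natural source of certificates is the
arithmetic-geometric mean (AM/GM) inequality. It underlies Reznick's
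agiforms \cite{reznick}, the SONC cone of Iliman and de Wolff \cite{idw}
and the SAGE cone of Chandrasekaran and Shah \cite{cs}. On the whole orthant
these certificates are exact when the Newton polytope is a simplex and the
non-vertex coefficients are negative. Versions of this fact are due to
Iliman and de Wolff \cite{idw}, to Murray, Chandrasekaran and Wierman
\cite{mcw}, and to Wang \cite{wang}.

Averkov, Ellwanger, Theobald and de Wolff \cite{aetw} found a counterpart
for constrained problems. They call $X$ \emph{$\cA$-convex} if, for some
$\bar\alpha\in\cA$, the map
\[
  \psi(x)=\bigl(x^{\alpha-\bar\alpha}\bigr)_{\alpha\in\cA\setminus\{\bar\alpha\}}
\]
sends $X$ onto a convex subset of $\R_+^{\cA\setminus\{\bar\alpha\}}$.
Their running example illustrates the certificates that we construct.

\begin{example}\label{ex:intro}
In \cite[Example~1.1]{aetw}, the polynomial
$p=13+x^4y^2+x^2y^4-12xy-3x^2y^2$ is studied on the triangle $X$ with
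vertices $(0,0)$, $(1,1)$ and $(7/6,5/6)$. We have
\begin{align*}
  p={}&(8+2x^4y^2+2x^2y^4-12xy)+(1+x^4y^2+x^2y^4-3x^2y^2)\\
      &+(4-2x^4y^2-2x^2y^4).
\end{align*}
By AM/GM, the first two brackets are nonnegative on all of $\R^2_+$. The
constraint matters only for the third, which consists of vertex terms. We
return to this identity in Example~\ref{ex:solution}.
\end{example}

\noindent\textbf{Results.}
We give a simpler proof of the main theorem of \cite{aetw}, in its full
generality.

\begin{theorem}[{\cite[Theorem~1.2]{aetw}}]\label{th:main}
Suppose that $\cA\subseteq\R^n$ is affinely independent, that $\cB$ is a
nonempty finite subset of $\conv(\cA)\setminus\cA$, and that
$X\subseteq\R^n_+$ is $\cA$-convex. For
\begin{equation}\label{eq:p}
  p=\sum_{\alpha\in\cA}c_\alpha x^\alpha+\sum_{\beta\in\cB}d_\beta x^\beta
\end{equation}
with $c_\alpha\in\R$ and $d_\beta<0$, the following are equivalent.
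\begin{enumerate}
\item[(a)] $p\ge0$ on $X$.
\item[(b)] $p=\sum_{\beta\in\cB}p_\beta$, where each
$p_\beta=\sum_{\alpha\in\cA}c^{(\beta)}_\alpha x^\alpha+d_\beta x^\beta$
has real coefficients and satisfies $p_\beta\ge0$ on $X$.
\end{enumerate}
For $X=\R^n_+$, one can also require $c_\alpha\ge0$ and
$c^{(\beta)}_\alpha\ge0$ for all $\alpha$ and $\beta$.
\end{theorem}

The simplest earlier proof known to us is the one in \cite{aetw}. It passes
to the variables $v_\alpha=x^\alpha$ and proves a form of Fenchel duality.
For this it restricts to an affine hull, reduces by induction to two convex
functions, applies the separation theorem to an epigraph and a hypograph,
and rules out vertical hyperplanes. The last assertion rests on a cited
result about vertex coefficients.

We keep the change of variables and need none of the other steps. Instead,
we replace each non-vertex term by its tangent at a minimizer of $p$. As a
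minimizer need not exist, we minimize over growing polytopes. The tangents
have nonnegative coefficients, and this keeps them bounded. Thus the proof
uses only AM/GM, the first derivative test and compactness. It also shows
that the constraint can be confined to one summand supported on $\cA$, as in
Example~\ref{ex:intro}. In Section~\ref{se:sage}, this replaces the extreme
rays, Descartes' rule and case analysis in the proof of
\cite[Theorem~4.4]{aetw}.

The ingredients have precedents. Summands with a common minimizer or zero are
used for unconstrained problems in \cite[Theorem~5.5]{idw}, in \cite{wang}
and by Feliu, Ferrer and Telek \cite{fft}. They also occur in
\cite[Examples~3.2 and~3.3]{aetw}. Certificates obtained from first-order
optimality conditions are familiar from SOS-convex optimization
\cite{lasserre}, and Dressler and Wang \cite{dw} recently gave a SONC
analogue. Exhausting a convex set by polytopes and passing to a subsequence
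is a standard device, found for instance in proofs of separation theorems.
Our contribution is to observe that these elementary ideas prove
Theorem~\ref{th:main} directly.

\section{Preliminaries}\label{se:prelim}

Let $\cA$, $\cB$, $X$ and $p$ be as in Theorem~\ref{th:main}, except that we
also allow $d_\beta=0$. As in \cite{aetw}, the set $X$ is nonempty. A vector
is \emph{positive} if all its entries are. For
$t,\lambda\in\R_+^{\cA}$ with $\sum_\alpha\lambda_\alpha=1$, and with
$0^0=1$, the AM/GM inequality states that
\begin{equation}\label{eq:amgm}
  t^\lambda:=\prod_{\alpha\in\cA}t_\alpha^{\lambda_\alpha}
  \ \le\ \sum_{\alpha\in\cA}\lambda_\alpha t_\alpha .
\end{equation}

Following \cite[Section~3]{aetw}, we divide by $x^{\bar\alpha}$, so that
$\bar\alpha=0\in\cA$. On $\R^n_{>0}$ this changes no signs. At boundary
points of the orthant, values are taken by continuity after this
normalization. The next example, adapted from \cite[Example~2.1]{aetw}, is
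not used later. It only shows that the theorem has to be read in this way.

\begin{example}
Let $p=x_3(4+13x_1^2x_2+x_1^4-12x_1-6x_1^3)$, $\bar\alpha=(0,0,1)$ and
$X=(\R_{>0}\times\{1\}\times\{1\})\cup(\R_{>0}^2\times\{0\})$. Then
$\psi(X)=\R^2_{>0}$ and $p(x_1,1,1)=(x_1-1)^2(x_1-2)^2$. So $p\ge0$ on $X$
as long as the factor $x_3$ is kept. A summand as in (b) would restrict to a
nonzero multiple of this quartic, since it would have the same double zeros.
But it has at most four terms, and the quartic has five.
\end{example}

\section{Nonnegativity via tangents at a minimizer}\label{se:proof}

We work in the moment variables of \cite{aetw}. The set
\[
  Y=\{(x^\alpha)_{\alpha\in\cA}: x\in X\}=\{1\}\times\psi(X)
  \subseteq\R_+^{\cA}
\]
is convex. Let $\lambda^{(\beta)}$ be the vector of barycentric coordinates
of $\beta\in\cB$ with respect to $\cA$. If $v=(x^\alpha)_{\alpha\in\cA}$,
then $x^\beta=v^{\lambda^{(\beta)}}$. Writing $v_\alpha$ for $x^\alpha$ and
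$v^{\lambda^{(\beta)}}$ for $x^\beta$, we view every polynomial supported on
$\cA\cup\cB$ as a function of $v\in\R_+^{\cA}$, denoted by the same letter.
Its values on $Y$ are its former values on $X$. It is differentiable at
positive points, and it is a linear form if the support lies in $\cA$.

\begin{lemma}\label{le:tangent}
If $p\ge0$ on $X$, then $p=r+\sum_{\beta\in\cB}q_\beta$, where $r$ is
supported on $\cA$,
\[
  q_\beta=\sum_{\alpha\in\cA}a^{(\beta)}_\alpha x^\alpha+d_\beta x^\beta
  \quad\text{with } a^{(\beta)}\in\R_+^{\cA},
\]
and $r$ and all $q_\beta$ are nonnegative on $X$. If $X$ meets $\R^n_{>0}$,
the $q_\beta$ can be chosen nonnegative on all of $\R^n_{>0}$.
\end{lemma}

\begin{proof}
Suppose first that $Y$ contains a positive point $w$, as it does when $X$
meets $\R^n_{>0}$. Each $y\in Y$ is a limit of positive points
$(1-t)y+tw\in Y$. So there is a sequence $y_1,y_2,\ldots$ of positive points
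of $Y$ that is dense in $Y$.

Fix $k$, and let $u$ minimize $p$ on the polytope
$\conv\{y_1,\ldots,y_k\}\subseteq Y$. Then $u$ is positive. Put
\begin{equation}\label{eq:q}
  q_\beta(v)=|d_\beta|\Bigl(u^{\lambda^{(\beta)}}
  \sum_{\alpha\in\cA}\lambda^{(\beta)}_\alpha\frac{v_\alpha}{u_\alpha}
  -v^{\lambda^{(\beta)}}\Bigr),
  \qquad r=p-\sum_{\beta\in\cB}q_\beta .
\end{equation}
These polynomials have the required form. By \eqref{eq:amgm} with
$t_\alpha=v_\alpha/u_\alpha$, we have $q_\beta\ge0$ on $\R_+^{\cA}$. Also
$q_\beta(u)=0$, and hence $\nabla q_\beta(u)=0$. So the linear form $r$ has
the same value and gradient at $u$ as $p$. It follows that
\begin{equation}\label{eq:r}
  r(y_j)=p(u)+\langle\nabla p(u),\,y_j-u\rangle\ \ge\ 0
  \qquad(1\le j\le k),
\end{equation}
because $p(u)\ge0$ and $u$ minimizes $p$ on the segment from $u$ to $y_j$.

For $j=1$, this says
$\sum_\beta\langle a^{(\beta)},y_1\rangle\le\langle c,y_1\rangle$. Since
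$y_1$ is positive, the nonnegative vectors $a^{(\beta)}$ are bounded
independently of $k$. Let $k\to\infty$ along a subsequence on which they all
converge. The limit polynomials satisfy $q_\beta\ge0$ on $\R_+^{\cA}$ and
$r(y_j)\ge0$ for every $j$. By density, $r\ge0$ on $Y$.

If $Y$ has no positive point, delete the coordinates that vanish identically
on $Y$, together with the terms of $p$ that involve them. These terms are
zero on $X$. Each remaining coordinate is positive somewhere on $Y$, so
averaging gives a positive point and the first case applies. Then add the
deleted terms $c_\alpha x^\alpha$ to $r$, and set $q_\beta=d_\beta x^\beta$
for each deleted $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (b) implies (a). Given (a), take $p_\beta=q_\beta+r/|\cB|$ with
$q_\beta$ and $r$ from Lemma~\ref{le:tangent}.

For $X=\R^n_+$, it suffices by continuity to treat $\R^n_{>0}$. As
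$\cA\setminus\{0\}$ is linearly independent, $Y$ then consists of all
positive $v$ with $v_0=1$. By scaling, the linear form $r$ is nonnegative at
every positive vector, so its coefficients are nonnegative. Hence
$c^{(\beta)}_\alpha\ge0$ and $c_\alpha=\sum_\beta c^{(\beta)}_\alpha\ge0$.
\end{proof}

If $p$ attains its minimum over $Y$ at a positive point $u$, no limit is
needed. In that case \eqref{eq:r} holds at every point of $Y$, and
\eqref{eq:q} is the certificate.

\begin{example}\label{ex:solution}
In Example~\ref{ex:intro} we have $v=(1,x^4y^2,x^2y^4)$. The exponents
$(1,1)$ and $(2,2)$ have barycentric coordinates
$(\frac23,\frac16,\frac16)$ and $(\frac13,\frac13,\frac13)$. With
$u=(1,1,1)$, formula \eqref{eq:q} gives the three brackets displayed there.
The last is $r=4-2x^2y^2(x^2+y^2)$, and its sign can be checked directly. On
the triangle $x+y\le2$, so $xy\le1$ and
$2xy(x^2+y^2)\le\frac14(x+y)^4\le4$. Thus $r\ge0$ on $X$.
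\end{example}

\section{Consequences for the SAGE cone}\label{se:sage}

Constrained SAGE cones were introduced in \cite{mcw2}. In the notation of
\cite{aetw}, the polynomial $p$ belongs to the signed $X$-SAGE cone
$C_X(\cA,\cB)$ if it has a decomposition as in Theorem~\ref{th:main}(b) with
all $c^{(\beta)}_\alpha\ge0$. The $q_\beta$ of Lemma~\ref{le:tangent} already
have these signs, so it only remains to distribute $r$ among them. We use
proportional weights, as in the proof of \cite[Lemma~6]{mcw}.

\begin{theorem}[{\cite[Theorem~4.4]{aetw}}]\label{th:univariate}
Let $n=1$ and $|\cA|=2$, and let $X\subseteq\R_+$ be an interval. Suppose
that $c_\alpha\ge0$ and $d_\beta\le0$ in \eqref{eq:p}. Then $p\ge0$ on $X$
if and only if $p\in C_X(\cA,\cB)$.
\end{theorem}

\begin{proof}
Members of $C_X(\cA,\cB)$ are nonnegative on $X$. For the converse, normalize
the smaller element of $\cA$ to be $0$. Then $\psi(X)$ is an interval, and
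Lemma~\ref{le:tangent} applies. Since $r=\sum_\alpha r_\alpha x^\alpha$ is
nonnegative at some point of $\R_+$, at most one of its two coefficients is
negative. If neither is, take $p_\beta=q_\beta+r/|\cB|$. If $r_\gamma<0$,
then $\sum_\beta a^{(\beta)}_\gamma=c_\gamma-r_\gamma>0$, and we take
\[
  p_\beta=q_\beta+\theta_\beta r,\qquad
  \theta_\beta=\frac{a^{(\beta)}_\gamma}{c_\gamma-r_\gamma}.
\]
The $\theta_\beta$ are nonnegative and sum to $1$, so $p=\sum_\beta p_\beta$
and $p_\beta\ge0$ on $X$. The coefficient of $x^\gamma$ in $p_\beta$ is
$\theta_\beta c_\gamma\ge0$. The other vertex coefficient is a sum of
nonnegative numbers.
\end{proof}

\section{Outlook}

The proof of Theorem~\ref{th:univariate} works in any dimension, provided
$r$ has at most one negative coefficient. This holds, for instance, if the
convex set $\psi(X)$ is closed under increasing coordinates, since then only
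the constant term of $r$ can be negative. Some condition is needed, by
\cite[Example~3.2]{aetw}. It would be interesting to determine the
$\cA$-convex sets $X$ for which every polynomial \eqref{eq:p} with
$c_\alpha\ge0$ and $d_\beta\le 0$ that is nonnegative on $X$ lies in
$C_X(\cA,\cB)$.

\begin{thebibliography}{10}

\bibitem{aetw}
G.~Averkov, J.~Ellwanger, T.~Theobald and T.~de Wolff,
\emph{Nonnegativity of polynomials with Newton simplex over
$\mathcal{A}$-convex sets}, arXiv:2504.10302.

\bibitem{cs}
V.~Chandrasekaran and P.~Shah,
\emph{Relative entropy relaxations for signomial optimization},
SIAM J. Optim. 26 (2016), 1147--1173.

\bibitem{dw}
M.~Dressler and Q.~Wang,
\emph{A bounded degree SOS plus SONC hierarchy for polynomial optimization},
arXiv:2609.25954.

\bibitem{fft}
E.~Feliu, J.~Ferrer and M.~L.~Telek,
\emph{Copositivity, discriminants and nonseparable signed supports},
arXiv:2512.07373.

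\bibitem{idw}
S.~Iliman and T.~de Wolff,
\emph{Amoebas, nonnegative polynomials and sums of squares supported on
circuits}, Res. Math. Sci. 3 (2016), Paper No.~9.
Numbering as in arXiv:1402.0462.

\bibitem{lasserre}
J.~B.~Lasserre,
\emph{Convexity in semialgebraic geometry and polynomial optimization},
SIAM J. Optim. 19 (2009), 1995--2014.

\bibitem{mcw}
R.~Murray, V.~Chandrasekaran and A.~Wierman,
\emph{Newton polytopes and relative entropy optimization},
Found. Comput. Math. 21 (2021), 1703--1737.
Numbering as in arXiv:1810.01614.

\bibitem{mcw2}
R.~Murray, V.~Chandrasekaran and A.~Wierman,
\emph{Signomial and polynomial optimization via relative entropy and partial
dualization}, Math. Program. Comput. 13 (2021), 257--295.

\bibitem{reznick}
B.~Reznick,
\emph{Forms derived from the arithmetic-geometric inequality},
Math. Ann. 283 (1989), 431--464.

\bibitem{wang}
J.~Wang,
\emph{Nonnegative polynomials and circuit polynomials},
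SIAM J. Appl. Algebra Geom. 6 (2022), 111--133.

\end{thebibliography}

\end{document}
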